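# The Exact Learning Curve of Simple Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that watches coalitions win or lose needs to know how many observations will let it predict the fate of other coalitions. Procaccia and Rosenschein showed that simple games with $n$ players have VC dimension $W=\binom{n}{\lfloor n/2\rfloor}$. Combined with later results in learning theory, this answers the question up to a constant factor.

We give an exact answer. For every sufficiently large even $n$ and every sample size $m$, the minimax expected error is
$$\frac W2\,p(1-p)^m,\qquad p=\min\Big\{\frac1W,\frac1{m+1}\Big\}.$$
For odd $n$ the formula holds up to a factor $1+2^{-\Omega(n)}$; it is exact for small samples, and is never exact when $m\ge W$. We also show that the PAC sample complexity is $(1+o(1))W/(2e\epsilon)$, for either parity.

## 1 Introduction

Agents that form coalitions rarely know in advance which coalitions will succeed, and this has motivated the study of learning cooperative games from examples [14, 1]. The basic case is that of *simple* games, in which every coalition wins or loses, and adding players never turns a winner into a loser. Equivalently, the target is a nonconstant monotone Boolean function.

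Procaccia and Rosenschein [14] proved that this class has VC dimension $W=\binom n{\lfloor n/2\rfloor}$. They concluded that, at constant confidence, its sample complexity lies between $\Omega(W/\epsilon)$ and $O((W/\epsilon)\log(1/\epsilon))$. Their value of the dimension is exact. What can be improved is its consequence for learning.

General theorems have since removed the logarithm: Darnstädt [4] did so for intersection-closed classes, and Hanneke [6] for all classes. For the minimax expected error after $m$ examples, the one-inclusion strategy of Haussler, Littlestone and Warmuth [7] gives the upper bound $W/(m+1)$. The classical argument that labels a shattered set at random gives a lower bound of about $W/(2em)$ when $m\ge W$ [5, Chapter 14]. These bounds differ by a factor of $2e$, and we know of no sharper result specific to simple games.

The dimension alone cannot lower the leading constant of the upper bound, because that constant is optimal for general classes [11]. Kontorovich and Pinelis [10] computed exact lower bounds from shattered sets in the agnostic model. Results for the uniform distribution, such as [3], concern an easier problem than the distribution-free one studied here.

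In this paper we determine the minimax expected error $R_n(m)$ itself. We prove that for all sufficiently large even $n$,
$$
R_n(m)=\begin{cases}\dfrac12\Big(1-\dfrac1W\Big)^m,& m\le W-1,\\[2ex] \dfrac W2\cdot\dfrac{m^m}{(m+1)^{m+1}},& m\ge W-1.\end{cases}
$$
The second line holds for every even $n\ge36$. Thus an adversary who may use all $2^n$ coalitions gains nothing over one who hides information only in the coalitions of size $n/2$. For odd $n$ the adversary can gain, but only by an exponentially small fraction. We also find the leading constant, $1/(2e)$, of the PAC sample complexity.

Our main contribution is a pair of learning rules that match the classical lower bound. Their analysis uses the random chains of Lubell's proof of Sperner's theorem [12]. The PAC result uses the container method of Kleitman and Winston [9], in the manner of its application to antichains by Balogh, Treglown and Wagner [2].

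Section 2 sets up the model and two elementary tools. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Simple Games

Let $N=\{1,\dots,n\}$ with $n\ge2$, and put $k=\lfloor n/2\rfloor$ and $W=\binom nk$. A *simple game* is a function $f:2^N\to\{0,1\}$ such that $f(\emptyset)=0$, $f(N)=1$, and $f(C)\le f(V)$ whenever $C\subseteq V$. Coalitions with value 1 are *winning*, and the others are *losing*. *Layer* $\ell$ consists of the coalitions of size $\ell$. We write $C\lessdot V$ if $C\subset V$ and $|V|=|C|+1$.

### 2.2 The PAC Model and the Learning Curve

A learner receives $m$ independent examples from an unknown distribution $D$ on $2^N$, labeled by an unknown simple game $f$. It may use randomness, and it outputs a function $h:2^N\to\{0,1\}$. We write $p_V=D(\{V\})$ and $err(h)=\sum_V p_V|h(V)-f(V)|$.

**Definition 1.**

1. The *learning curve* is $R_n(m)=\inf\sup_{D,f}\mathbb E[err(h)]$, where the infimum is over all learners that use $m$ examples.
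2. The *sample complexity* $m_n(\epsilon,\delta)$ is the least $m$ for which some learner has $\Pr[err(h)>\epsilon]\le\delta$ for all $D$ and $f$.

**Remark 2.** The expected error depends only on the *predictions* $q(V)=\Pr[h(V)=1\mid\text{sample}]$, and equals $\sum_Vp_V\,\mathbb E|q(V)-f(V)|$. We call $|q(V)-f(V)|$ the *loss* at $V$. Any $q:2^N\to[0,1]$ can be realized by drawing $\tau$ uniformly from $(0,1)$ and setting $h(V)=\mathbf 1[q(V)\ge\tau]$. Prediction rules form a finite-dimensional cube, on which the worst-case expected error is lower semicontinuous. Hence the infimum in Definition 1 is attained.

A coalition is *determined* if it is $\emptyset$ or $N$, is contained in a losing example, or contains a winning example. The learner knows the label of every determined coalition.

### 2.3 A Tangent Inequality

Define
$$g(p)=p(1-p)^m,\qquad p_*=\min\Big\{\frac1W,\frac1{m+1}\Big\},\qquad B_n(m)=\frac W2\,g(p_*).$$
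For $m\ge1$, the tangent to $g$ at $p_*$ is $a+bp$, where
$$a=mp_*^2(1-p_*)^{m-1},\qquad b=(1-p_*)^{m-1}\big(1-(m+1)p_*\big)\in[0,1].$$

**Lemma 3.** *Let $m\ge1$.*

1. *$Wa+b=2B_n(m)$.*
2. *$g(p)\le a+bp$ for all $p\in[0,1]$.*
3. *If $0\le J<m$ and $\kappa=m/(m-J)$, then $p(1-p)^{m-J}\le\kappa a+bp$ for all $p\in[0,1]$.*
4. *$1-b\le2mp_*$ and $\dfrac{2(1-b)}{ma}\le\dfrac{4e}{mp_*}$.*

*Proof.* We have $Wa+b=Wg(p_*)+b(1-Wp_*)$, and either $b=0$ or $Wp_*=1$. This gives item 1.

The derivative $g'$ decreases on $[0,1/(m+1)]$ and is nonpositive afterwards. So $g(p)-bp$ is largest at $p_*$, which gives item 2.

Bernoulli's inequality $(1-p)^{1/\kappa}\le1-p/\kappa$ yields $p(1-p)^{m-J}\le\kappa g(p/\kappa)$, and item 3 follows from item 2.

Finally, $b=(1-p_*)^m-mp_*(1-p_*)^{m-1}\ge1-2mp_*$ and $(1-p_*)^{m-1}\ge1/e$. These give item 4. □

### 2.4 Random Chains

Throughout, $\Gamma$ is a uniformly random maximal chain $\emptyset=C_0\lessdot C_1\lessdot\dots\lessdot C_n=N$. It contains a given $V$ with probability $1/\binom n{|V|}$, and a given pair $C\lessdot V$ with probability $1/\big(|V|\binom n{|V|}\big)$. Put $t_V=\binom n{|V|}/W\le1$.

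**Lemma 4.** *If $V\ne Y$ are comparable under inclusion, then $t_Y\Pr[Y\in\Gamma\mid V\in\Gamma]\le2/n$.*

*Proof.* The left side equals $Wt_Vt_Y\Pr[V,Y\in\Gamma]$, so by symmetry we may assume $V\subset Y$. It then equals
$$t_Y\Big/\binom{n-|V|}{|Y|-|V|}=t_V\Big/\binom{|Y|}{|V|}.$$
If $V=\emptyset$ or $Y=N$, this is $1/W\le2/n$. Otherwise the two denominators are at least $n-|V|$ and $|Y|$ respectively, and one of these is at least $n/2$. □

## 3 Results

Our main result is the following.

**Theorem 5.** *There are absolute constants $n_0$ and $c>0$ such that the following hold.*

1. *If $n\ge n_0$ is even, then $R_n(m)=B_n(m)$ for every $m\ge0$. For $m\ge W-1$, this holds for every even $n\ge36$.*
2. *If $n\ge n_0$ is odd, then $B_n(m)\le R_n(m)\le(1+2^{-cn})B_n(m)$ for every $m\ge0$. The first inequality is an equality when $m\le W/1500$, and is strict when $m\ge W$.*

*For $m>W/1500$, these upper bounds are attained by a learner that always outputs a simple game consistent with the sample.*

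We prove the lower bounds first, and then treat small and large training sets by different algorithms. The last subsection deals with sample complexity.

### 3.1 Lower Bounds

The first proposition is the classical shattering argument [5], applied to the shattered set of [14].

**Proposition 6.** $R_n(m)\ge B_n(m)$.

*Proof.* Give mass $p_*$ to each coalition of layer $k$, and the remaining mass to $\emptyset$. Let smaller coalitions lose, let larger ones win, and label layer $k$ by independent fair coins. A coalition of layer $k$ is absent from the sample with probability $(1-p_*)^m$. In that case any learner mislabels it with probability $1/2$. □

**Remark 7.** The algorithm of [14] declares a coalition winning only if it contains a winning example. Under the distribution above, with all of layer $k$ winning, its expected error is $2B_n(m)$. So its worst-case error is at least twice the optimum when $n$ is large and even.

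**Proposition 8.** *If $n\ge3$ is odd and $m\ge W$, then $R_n(m)>B_n(m)$.*

*Proof.* Layers $k$ and $k+1$ both have $W$ members, and $Wp_*<1$. For $\ell\in\{k,k+1\}$, let $D_\ell$ give mass $p_*$ to each member of layer $\ell$, and spread the remaining mass uniformly over the other of the two layers. Let $\mathcal F_\ell$ consist of the games that lose below layer $\ell$ and win above it. The majority game belongs to both $\mathcal F_k$ and $\mathcal F_{k+1}$.

By Remark 2, it suffices to rule out a learner with worst-case expected error at most $B_n(m)$. Suppose one exists. Under $D_\ell$, its expected error on layer $\ell$ alone, averaged over $\mathcal F_\ell$, is at least $B_n(m)$, as in Proposition 6. Therefore, for *every* game in $\mathcal F_\ell$, its expected error under $D_\ell$ is exactly $B_n(m)$, and it almost surely makes no mistake on the other layer.

The distributions $D_k$ and $D_{k+1}$ have the same support, so the same samples have positive probability under both. When the target is the majority game, the learner therefore makes no mistake on either layer. Its expected error is then $0$ and not $B_n(m)$, a contradiction. □

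### 3.2 Small Training Sets

Algorithm 1 looks along a random chain through the coalition to be classified. It takes an example below the coalition as evidence of winning, and an example above it as evidence of losing. This is misleading when the two coalitions have the same label. However, such a pair also helps the learner: when their roles are exchanged, the example determines the label, whether or not it lies on the chain.

> **Algorithm 1.** Given a sample and a coalition $V$, predicts the label of $V$.
>
> 1. If $V$ is determined, return its label.
> 2. Draw $\Gamma$ conditioned on $V\in\Gamma$. Independently *mark* each example $X$ with probability $t_X$.
> 3. Let $I^-$ indicate that some marked example lies on $\Gamma$ strictly below $V$. Let $I^+$ indicate the same strictly above $V$.
> 4. Return 1 with probability $(1+I^--I^+)/2$, and 0 otherwise.

**Proposition 9.** *If $n\ge3750$ and $m\le W/1500$, then Algorithm 1 has expected error at most $B_n(m)$.*

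*Proof.* The case $m=0$ is immediate, so let $m\ge1$. Put $\pi_V=t_Vp_V$, and for a chain $\Gamma$ put $P=\sum_{V\in\Gamma}\pi_V$. This is the probability that a given example is marked and lies on $\Gamma$.

Let $\lambda(V,\Gamma)$ be the probability of a mistake at $V$ when the chain drawn is $\Gamma$, and let $L=\sum_{V\in\Gamma}\pi_V\lambda(V,\Gamma)$. Since $\Pr[V\in\Gamma]=1/(Wt_V)$, the expected error is $W\,\mathbb E L$, and $W\,\mathbb E P=1$. By Lemma 3(1), it suffices to prove that
$$\mathbb E\Delta\le0,\qquad\text{where }\Delta=L-\tfrac12(a+bP).$$

Say that $Y$ *forces* $V$ if both lose and $Y\supsetneq V$, or both win and $Y\subsetneq V$. Define
$$r_V=\sum_{Y\text{ forces }V}p_Y,\qquad y_V=\sum_{Y\in\Gamma,\ Y\text{ forces }V}\pi_Y\ \le\ r_V.$$
Lemma 4 gives
$$\mathbb E[y_V\mid V\in\Gamma]\le2r_V/n.\tag{1}$$

*A first bound on $\Delta$.* Suppose that $V$ loses. If $I^-=0$, a mistake is possible only when no marked example lies on $\Gamma$ and no example forces $V$. This event has probability $(1-P-r_V+y_V)^m$, and on it a mistake has probability at most $1/2$. Moreover, $\Pr[I^-=1]$ is at most $m$ times the $\pi$-weight of the members of $\Gamma$ that $V$ forces. Winning coalitions are symmetric.

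Multiply by $\pi_V$, sum over $V\in\Gamma$, and exchange the order of summation over forcing pairs. Since $a+bP\ge P(1-P)^m$, we obtain
$$\Delta\le\sum_{V\in\Gamma}\pi_V\Big(my_V-\tfrac12\big[(1-P)^m-(1-P-r_V+y_V)^m\big]\Big).\tag{2}$$
For $m=1$ the expression in large parentheses is $(3y_V-r_V)/2$, and (1) finishes the proof. Assume from now on that $m\ge2$.

*A second bound on $\Delta$.* Put $F(u)=(1-u)^m$. Let $P_0$ and $P_1$ be the $\pi$-weights of the losing and the winning members of $\Gamma$.

If a losing $V$ is undetermined, then no marked example is a losing member of $\Gamma$ that contains $V$. Multiply the indicator of the latter event by $\frac12\big(1-(1-I^-)+(1-I^+)\big)\ge0$ and take expectations. This gives
$$\lambda(V,\Gamma)\le\tfrac12\big[F(y_V+\pi_V)-F(P_0)+F(y_V+\pi_V+P_1)\big].$$
The intervals $[y_V,y_V+\pi_V]$ of the losing members tile $[0,P_0]$, and $F$ is decreasing. So the losing members contribute at most
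$$\tfrac12\Big[\int_0^{P_0}F+\int_{P_1}^{P}F-P_0F(P)\Big]$$
to $L$. The same holds for the winning members, with $P_0$ and $P_1$ exchanged. Adding the two bounds and integrating by parts,
$$L\le\int_0^PF-\frac P2F(P)=\frac P2-\frac P2\int_0^Pu\Big(1-\frac uP\Big)F''(u)\,du.$$

Put $\theta=1/(5m)$. Call $\Gamma$ *heavy* if $P>\theta$, and *light* otherwise. We have $F''\ge0$ on $[0,1]$ and $F''\ge2m^2/5$ on $[0,\theta]$. For a heavy chain, the last integral is therefore at least
$$\frac{2m^2}5\int_0^\theta u\Big(1-\frac u\theta\Big)du=\frac1{375}.$$
Lemma 3(4) gives $b\ge1-1/750$. Hence
$$\Delta\le-P/1500\qquad\text{on heavy chains}.\tag{3}$$

*Combining the bounds.* On a light chain $(1-P)^m\ge4/5$. With $s=r_V-y_V$, we have $1-P-s\le(1-P)(1-s)$, and so
$$\tfrac12\big[(1-P)^m-(1-P-s)^m\big]\ge\tfrac25(1-e^{-ms})\ge\tfrac14\min\{1,ms\}.$$
By (2) and (3), $\Delta\le\sum_{V\in\Gamma}\pi_V\psi_V$, where
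$$\psi_V=\begin{cases}my_V-\frac14\min\{1,m(r_V-y_V)\},&\Gamma\text{ light},\\ -1/1500,&\Gamma\text{ heavy}.\end{cases}$$

If $mr_V\ge1$, then $\psi_V\le0$ on every chain, because $my_V\le1/5$ on light chains. If $mr_V<1$, then $\psi_V\le\frac54my_V-mr_V/1500$ on every chain. In that case (1) gives
$$\mathbb E[\psi_V\mid V\in\Gamma]\le mr_V\Big(\frac5{2n}-\frac1{1500}\Big)\le0.$$
Summing over $V$ proves that $\mathbb E\Delta\le0$. □

### 3.3 Large Training Sets

For larger samples we use a rule that leans toward the majority game, and retreats to a fair coin near examples that contradict it.

For a coalition $C$, put $z^+(C)=\infty$ if some losing example contains $C$ and has at least $|C|+2$ members. Otherwise let $z^+(C)$ be the number of losing examples $X$ with $C\lessdot X$, counted with multiplicity. Define $z^-(C)$ symmetrically, using winning examples that are strict subsets of $C$. Note that
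$$C\subsetneq C'\ \text{ and }\ z^+(C')\ge1\quad\Longrightarrow\quad z^+(C)=\infty.\tag{4}$$
In particular, $z^+$ is nonincreasing under inclusion.

The algorithm has as parameters an integer $1\le J<m$ and numbers $1=\rho(0)\ge\rho(1)\ge\dots\ge\rho(J)=0$. We set $\rho(j)=0$ for $j>J$, including $j=\infty$.

> **Algorithm 2.** Given a sample, returns a simple game.
>
> 1. For determined $V$, let $q(V)$ be its label. For undetermined $V$, let
> $$q(V)=\begin{cases}\frac12+\frac{1-b}{2|V|}\sum_{C:\,C\lessdot V}\rho(z^+(C)),&|V|>k,\\[1ex] \frac12,&|V|=k,\\[1ex] \frac12-\frac{1-b}{2(n-|V|)}\sum_{C:\,V\lessdot C}\rho(z^-(C)),&|V|<k.\end{cases}$$
> 2. Draw $\tau$ uniformly from $(0,1)$ and return $h(V)=\mathbf 1[q(V)\ge\tau]$.

Each value $q(V)$ can be computed in time polynomial in $n$ and $m$.

**Lemma 10.** *Algorithm 2 returns a simple game that is consistent with the sample.*

*Proof.* The examples, $\emptyset$ and $N$ are determined, so it suffices to show that $q(V)\le q(V')$ when $V'=V\cup\{i\}$ with $i\notin V$. This is clear if either coalition is determined, or if either has size $k$.

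Suppose that both are undetermined and $|V|>k$. The lower neighbors of $V'$ are $V$ and the sets $C\cup\{i\}$ with $C\lessdot V$. We have $\rho(z^+(V))=1$, and $\rho(z^+(C\cup\{i\}))\ge\rho(z^+(C))$ by (4). So the average that defines $q(V')$ is at least the one that defines $q(V)$. The case $|V'|<k$ is symmetric. □

Let $\sigma=\binom n{k+1}/W$. This equals $k/(k+1)$ for even $n$ and $1$ for odd $n$, and it is the only place where parity enters the upper bound.

**Proposition 11.** *Let $\kappa=m/(m-J)$, let $K\ge2(1-b)/(ma)$, and suppose that $\mu\ge1$ satisfies*
$$\kappa\Big[\sigma\big(1-\rho(j)\big)+\frac{Kj\,\rho(j-1)}{k+1}\Big]\le\mu\qquad(1\le j\le J).\tag{5}$$
*Then Algorithm 2 has expected error at most $\mu B_n(m)$.*

*Proof.* We bound the expected error by charges that depend only on the sample, and then sum the charges along a random chain. Let $U_V$ be the event that $V$ is not an example, and let $O_V$ be the event that $z^+(V)=0$. Both hold when $V$ is undetermined.

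*Layer $k$.* Let $|V|=k$. The event $z^+(V)=z^-(V)=0$ says that each example avoids a certain family that does not contain $V$. Conditioned on it, $U_V$ has probability at most $(1-p_V)^m$. By Lemma 3(2),
$$p_V\,\mathbb E|q(V)-f(V)|\le\frac{bp_V}2+\frac a2\Pr[z^+(V)=z^-(V)=0].\tag{6}$$

*Higher layers.* Let $|V|>k$, and write $\rho_C=\rho(z^+(C))$. The loss at $V$ is at most the average, over $C\lessdot V$, of
$$\mathbf 1[U_V\cap O_V]\Big(\frac{b\rho_C+(1-\rho_C)}2+(1-b)\,\rho_C\,\mathbf 1[f(V)=0]\Big).\tag{7}$$
Fix $C\lessdot V$. We claim first that
$$p_V\,\mathbb E\big[\mathbf 1[U_V\cap O_V](1-\rho_C)\big]\le(\kappa a+bp_V)\,\mathbb E\big[\mathbf 1[O_V](1-\rho_C)\big].\tag{8}$$

The variable $1-\rho_C$ is a nonnegative combination of the indicators of $z^+(C)\ge j$, for $1\le j\le J$. Fix such a $j$, and let $E_j$ be the event that $z^+(C)\ge j$ when copies of $V$ are not counted. Call an example a *hit* if it is a losing strict superset of $C$ other than $V$.

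On $O_V\cap E_j$, read the examples in order, and stop as soon as the hits read so far imply $E_j$. At most $j$ hits have been read. Condition on their positions and values, and on $O_V$. The other examples, of which there are at least $m-J$, are then independent, and each is conditioned to lie in a family that contains $V$. So each equals $V$ with probability at least $p_V$. Consequently
$$\Pr[U_V,\,O_V,\,z^+(C)\ge j]=\Pr[U_V,\,O_V,\,E_j]\le(1-p_V)^{m-J}\Pr[O_V,\,z^+(C)\ge j].$$
Lemma 3(3) now gives (8).

We claim next that if $V$ loses, then
$$p_V\,\mathbb E\big[\mathbf 1[U_V\cap O_V]\rho_C\big]\le\frac\kappa m\,\mathbb E\big[\mathbf 1[O_V\setminus U_V]\,\rho(z^+(C)-1)\big].\tag{9}$$
Here and below, a term whose indicator vanishes is read as zero.

Note that $O_V$ holds whenever $z^+(C)$ is finite, by (4). Let $u$ be the mass of the losing upper neighbors of $C$ other than $V$. Let $w$ be the mass of all coalitions that are not losing strict supersets of $C$. For $0\le j<J$,
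$$\Pr[U_V,\ z^+(C)=j]=\binom mju^jw^{m-j},$$
$$\Pr[V\text{ occurs exactly once},\ z^+(C)=j+1]=\binom mj(m-j)\,p_V\,u^jw^{m-j-1}.$$
The second probability is at least $(m-J)p_V$ times the first. Multiplying by $\rho(j)$ and summing over $j$ proves (9).

Define the *charge*
$$\chi(C,V)=\kappa\,\mathbf 1[z^+(V)=0]\Big(1-\rho(z^+(C))+K\,\mathbf 1[V\text{ is a losing example}]\,\rho(z^+(C)-1)\Big).$$
Substituting (8) and (9) into (7) gives
$$p_V\,\mathbb E|q(V)-f(V)|\le\frac{bp_V}2+\frac a2\,\mathbb E\sum_{C\lessdot V}\frac{\chi(C,V)}{|V|}.\tag{10}$$

*Summing the charges.* Fix the sample. Call a pair $C\lessdot V$ an *upper exit* if $|C|\ge k$, $z^+(C)\ge1$ and $z^+(V)=0$. Only upper exits have nonzero charge. Fix a coalition $C$ that has an upper exit, and put $\ell=|C|$ and $j=z^+(C)$. Let $\bar\chi$ be the average charge of the exits from $C$. We show that
$$\binom n{\ell+1}\bar\chi\le\mu W.\tag{11}$$

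If $j>J$, including $j=\infty$, then $\bar\chi=\kappa$. Here (11) follows from $\binom n{\ell+1}\le\sigma W$ and the case $j=J$ of (5).

If $j\le J$, then by (4) all $n-\ell$ upper neighbors of $C$ give exits. At most $j$ of them are losing examples. Hence
$$\bar\chi\le\kappa\Big(1-\rho(j)+\frac{Kj\,\rho(j-1)}{n-\ell}\Big).$$
We have $\binom n{\ell+1}\le\sigma W$ and $\binom n{\ell+1}/(n-\ell)=\binom n\ell/(\ell+1)\le W/(k+1)$. So (11) again follows from (5).

The chain $\Gamma$ passes through each exit from $C$ with probability $1/\big((\ell+1)\binom n{\ell+1}\big)$. Summing (11) over $C$ with these weights gives
$$\sum_{|V|>k}\ \sum_{C\lessdot V}\frac{\chi(C,V)}{|V|}\le\mu W\,\Pr_\Gamma[\Gamma\text{ has an upper exit}].$$

*Lower layers.* Complement all coalitions and exchange the two labels. Since $n-k\ge k$, the same argument bounds the contribution of the layers below $k$. The role of upper exits is played by *lower exits*: pairs $V\lessdot C$ with $|C|\le k$, $z^-(C)\ge1$ and $z^-(V)=0$.

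*Conclusion.* Sum (6), (10) and the lower-layer version of (10). The expected error is at most
$$\frac b2+\frac{\mu Wa}2\,\mathbb E\Big(\Pr_\Gamma[z^+(C_k)=z^-(C_k)=0]+\Pr_\Gamma[\text{upper exit}]+\Pr_\Gamma[\text{lower exit}]\Big).$$
An upper exit on $\Gamma$ implies $z^+(C_k)\ge1$, so that $C_k$ loses. A lower exit implies $z^-(C_k)\ge1$, so that $C_k$ wins. The three events are therefore disjoint, and the expected error is at most $(b+\mu Wa)/2\le\mu B_n(m)$. □

*Proof of Theorem 5.* Propositions 6 and 8 give the lower bounds. Proposition 9 gives the upper bound for $m\le W/1500$.

Let $m>W/1500$, with $n$ large. Then $mp_*\ge1/1500$, so Lemma 3(4) allows $K=17000$. Take $J=\lfloor k/(2K)\rfloor$, and $\rho(j)=2^{-j}$ for $j<J$. For $1\le j\le J$,
$$\frac{Kj\,\rho(j-1)}{k+1}\le\frac{k}{k+1}\,2^{-j}\le\sigma2^{-j}.$$
Thus (5) holds with $\mu=\max\{1,\kappa\sigma(1+2^{-J})\}$. Since $J=\Theta(n)$ and $m=2^{\Omega(n)}$, we have $\kappa(1+2^{-J})=1+2^{-\Omega(n)}$. This proves the bound for odd $n$. For even $n$ we have $\sigma=1-1/(k+1)$, so $\mu=1$ once $n$ is large.

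Finally, let $n\ge36$ be even and $m\ge W-1$. Then $k\ge18$, $m\ge2^k-1$ and $b=0$. Also $2/(ma)=2(1+1/m)^{m+1}<5.44$. Take $K=5.44$, $J=4$ and
$$(\rho(0),\dots,\rho(4))=\big(1,\tfrac14,\tfrac1{10},\tfrac1{25},0\big).$$
Multiplied by $k+1$, the bracket in (5) equals $k+Kj\rho(j-1)-k\rho(j)$. For $j=1,2,3,4$, this is at most $k+0.94$, $k+0.92$, $k+0.912$ and $k+0.871$ respectively. Since $m\ge67(k+1)$, we have $\kappa(k+0.94)\le k+1$. So (5) holds with $\mu=1$.

The last assertion of the theorem is Lemma 10. □

### 3.4 Sample Complexity

A bound on the expected error does not by itself give the same constant with high confidence. We obtain that constant by a separate argument.

**Theorem 12.** *Let $n\to\infty$. Let $0<\epsilon\le1/6$ and $0<\delta\le1/2$ depend arbitrarily on $n$, subject to $\ln(1/\delta)=o(W)$. Then*
$$m_n(\epsilon,\delta)=(1+o(1))\,\frac W{2e\epsilon}.$$
*The upper bound is attained by a deterministic learner that outputs a simple game.*

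We need a container form of Kleitman's theorem [8] on the number of monotone functions. The method is that of [9, 2]; we include the short proof of the version we use.

**Lemma 13.** *There is a family of $2^{o(W)}$ partial labelings of $2^N$, each leaving at most $(1+o(1))W$ coalitions unlabeled, such that every simple game extends one of them.*

*Proof.* Put $s=n^{3/4}$ and fix an ordering of $2^N$. Given $f$, start with $\mathcal U=2^N$. While some member of $\mathcal U$ has at least $s$ strict supersets in $\mathcal U$, take the first such member $C$.

- If $C$ loses, label it 0 and delete it from $\mathcal U$.
- If $C$ wins, *record* it. Label $C$ and all its supersets in $\mathcal U$ by 1, and delete them.

At most $2^n/s$ coalitions are recorded, and the recorded set determines the whole run. Since $W=\Theta(2^n/\sqrt n)$, the number of possible outcomes is at most $(es)^{2^n/s}=2^{o(W)}$.

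At the end, let $\mathcal U'$ consist of the members of $\mathcal U$ of size at most $2n/3$. Only $o(W)$ coalitions are larger. Given that $C\in\mathcal U'$ lies on $\Gamma$, each of its strict supersets in $\mathcal U'$ lies on $\Gamma$ with probability at most $3/n$. So $C$ is the largest member of $\Gamma\cap\mathcal U'$ with probability at least $(1-3s/n)/W$. These events are disjoint, whence $|\mathcal U'|\le W/(1-3s/n)$. □

*Proof of Theorem 12.* Fix $\eta\in(0,1/20)$.

*Upper bound.* The learner first draws
$$m_1=\Big\lceil\frac{(1+\eta)W}{2e(1-\eta)^2\epsilon}\Big\rceil$$
examples. For each partial labeling in Lemma 13, it considers the simple games that extend the labeling and agree with these examples. This set is closed under pointwise minimum and maximum. If it is nonempty, its least and greatest members become *candidates*. There are $2^{o(W)}$ candidates.

Fix a partial labeling that the target extends, with unlabeled set $\mathcal U$. Let $M$ be the total mass of the members of $\mathcal U$ that are absent from the sample. The two candidates of this labeling satisfy $f^-\le f\le f^+$, and they differ only on those absent coalitions. Hence $err(f^-)+err(f^+)\le M$.

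We bound $M$ by the usual exponential-moment method for missing mass [13]. Put $x_C=m_1p_C$. All members of a family $\mathcal A$ are absent with probability at most $\prod_{C\in\mathcal A}e^{-x_C}$. Expanding the product $\prod_{C\in\mathcal U}\big(1+\mathbf 1[C\text{ absent}](e^{\eta x_C}-1)\big)$ therefore gives
$$\mathbb E\,e^{\eta m_1M}\le\prod_{C\in\mathcal U}\big(1+e^{-x_C}(e^{\eta x_C}-1)\big)\le\exp\Big(\sum_{C\in\mathcal U}\eta x_Ce^{-(1-\eta)x_C}\Big)\le\exp\frac{\eta|\mathcal U|}{e(1-\eta)}.$$
By Markov's inequality, for large $n$ we have, with probability at least $1-\delta/2$,
$$m_1M\le\frac{|\mathcal U|}{e(1-\eta)}+\frac{\ln(2/\delta)}\eta\le\frac{(1+\eta)W}{e(1-\eta)}.$$
In that case some candidate has error at most $M/2\le(1-\eta)\epsilon$.

The learner now draws $m_2$ fresh examples and returns a candidate that makes the fewest mistakes on them. By Chernoff bounds, the good candidate has empirical error below $(1-\eta/2)\epsilon$, except with probability $e^{-\Omega(\eta^2\epsilon m_2)}$. With the same exceptional probability, a given candidate of error greater than $\epsilon$ has empirical error above $(1-\eta/2)\epsilon$. A union bound shows that
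$$m_2=O\Big(\frac{o(W)+\ln(2/\delta)}{\eta^2\epsilon}\Big)=o(W/\epsilon)$$
examples make the failure probability of this stage at most $\delta/2$.

*Lower bound.* Let $m=\lfloor(1-\eta)W/(2e\epsilon)\rfloor$, which is at least $W$ for large $n$. Use the distribution and the random target of Proposition 6, with $p_*=1/(m+1)$.

The number $Z$ of absent coalitions in layer $k$ has mean at least $W/e$. Its variance is at most $W$, because the absence events are negatively correlated. Given the sample and the learner's randomness, the number of mistakes on these coalitions is binomial with parameters $Z$ and $1/2$. By Chebyshev's inequality, with probability $1-o(1)$,
$$err(h)\ge(1-o(1))\frac W{2e(m+1)}>\epsilon.$$
Some fixed target therefore makes the learner fail with probability greater than $1/2$. Smaller samples also fail, since a learner may discard examples.

Letting $\eta\to0$ completes the proof. □

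## 4 Conclusions

The VC dimension fixes the difficulty of learning simple games up to a constant factor. We have determined the entire minimax learning curve for every sufficiently large even number of players. For odd numbers of players we have determined it up to an exponentially small relative error, and shown that the formula cannot be exact once $m\ge W$. The PAC sample complexity is asymptotic to $W/(2e\epsilon)$ for both parities.

Three questions remain. We do not know the exact curve for odd $n$ and $m>W/1500$. The constant $n_0$ that our proof yields is large, and we have not tried to find the least even $n$ from which the formula holds. Finally, Algorithm 1 need not output a simple game, and it would be interesting to attain the exact value for small samples with a learner that does.
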